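# Accuracy and efficiency of discrepancy–based ABC via squared Rademacher complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Summary–free approximate Bayesian computation (ABC) compares $n$ observations with $m$ synthetic ones through a discrepancy between their empirical distributions. For integral probability semimetrics (IPS), the available guarantees are of the order of the Rademacher complexity $\mathfrak R_n$ of the test functions, and are stated for $m=n$. They leave open whether a large complexity precludes accurate inference, and whether shorter simulations can be used. We show that, in smooth well–specified models, the complexity enters the error of the ABC posterior mean only through its square. For every bounded IPS, rejection ABC attains the rate $n^{-1/2}+\mathfrak R_n^2$. If each synthetic sample is compared with a random subsample of the data through a smooth acceptance rule, the rate is $n^{-1/2}+\mathfrak R_m^2$ for $m\le n$. For the Kolmogorov–Smirnov distance and for maximum mean discrepancy with a bounded characteristic kernel, synthetic samples of size $\sqrt n$ thus give the parametric rate, and slightly longer ones attain the Cramér–Rao bound. The order $\sqrt n$ cannot be lowered. With $p$ parameters, the method uses about $n^{1+p/4}$ simulated observations in total, which is optimal among all methods with a non–adaptive simulation design. These results rest on a comparison inequality for empirical processes that uses convexity in place of a central limit theorem.

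**Keywords—** ABC, asymptotic efficiency, integral probability semimetric, Rademacher complexity, simulation cost, subsampling

## 1 Introduction

Many statistical models can be simulated although their likelihood cannot be evaluated. In such models, ABC draws parameters $\theta\in\Theta\subseteq\mathbb R^p$ from the prior and keeps those whose synthetic sample $z_{1:m}$ falls within a tolerance $\varepsilon$ of the data $y_{1:n}$. To avoid choosing summary statistics, recent implementations compare the two empirical distributions directly, for instance through maximum mean discrepancy (MMD) (Park et al., 2016) or the Wasserstein distance (Bernton et al., 2019).

Legramanti et al. (2022) unified the theory of these methods. For every bounded IPS, they bound the concentration radius of the ABC posterior by the Rademacher complexity $\mathfrak R_n$, up to logarithmic factors. If this radius also described the attainable accuracy, then Wasserstein–ABC on $[0,1]^d$, $d\ge3$, would estimate even a scalar parameter only at rate $n^{-1/d}$. Moreover, synthetic samples could not be much shorter than the observed one, since their own noise is of order $\mathfrak R_m$. Legramanti et al. (2022) leave open the regime $m=o(n)$, which matters most when simulation is expensive.

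For finitely many summaries, the centre of an ABC posterior is known to be more accurate than its spread suggests. The tolerance induces a bias of order $\varepsilon^2$ (Blum, 2010; Barber et al., 2015), and the posterior mean can be asymptotically normal even when $\varepsilon\gg n^{-1/2}$ (Frazier et al., 2018; Li and Fearnhead, 2018). These results use a smooth density or a central limit theorem for the summaries, neither of which is available for a general IPS. Efficiency without summaries has been studied for the Hellinger distance, with $m=n$ and $\varepsilon=o(n^{-1/2})$ (Frazier, 2020). It is also known for simulation–based minimum distance estimators with $m\gg n$ (Nickl and Pötscher, 2010; Kaji et al., 2023). Small batches appear in minibatch optimal transport (Fatras et al., 2020) and in pseudo–posteriors based on moment conditions (Zhao and Tang, 2026), but those works do not concern IPS–ABC.

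In this article we prove that, in smooth well–specified models, the IPS–ABC posterior mean has error $n^{-1/2}+\mathfrak R_m^2$. For $m=n$ this holds for the unmodified rejection algorithm (Theorem 1). Hence the parametric rate only requires $\mathfrak R_n=O(n^{-1/4})$, which includes the Wasserstein distance up to dimension four. For $m<n$ it holds after subsampling the data and smoothing the acceptance rule (Theorem 2). For standard metrics with complexity of order $m^{-1/2}$, any $m$ with $\sqrt n\ll m\ll n$ allows the asymptotic variance to approach the inverse Fisher information (Theorem 3). The resulting simulation cost is minimax optimal among non–adaptive methods (Corollary 1 and Theorem 4).

The reason is a symmetry. The noise in the discrepancy may be as large as the tolerance, but it affects the parameters $\theta^*+u$ and $\theta^*-u$ almost equally. Section 2 states the inequality that makes this precise for every IPS. Section 3 presents the results and Section 4 discusses their limits. All proofs are in the Appendix.

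## 2 Subsampled IPS–ABC and Rademacher complexity

Let $\{\mu_\theta:\theta\in\Theta\}$ be a model on $\mathcal Y$, with prior density $\pi$. Let $\mathfrak F$ be a uniformly bounded class of measurable functions, rescaled so that $\sup_{f\in\mathfrak F}\|f\|_\infty=1$. We take $\mathfrak F$ countable to avoid measurability issues, which is no restriction in our examples. The empirical distribution of $x_{1:m}$ is denoted by $\hat\mu_{x_{1:m}}$, and $d_H(P,Q)=[\int(\sqrt{dP}-\sqrt{dQ})^2]^{1/2}$ is the Hellinger distance.

**Definition 1 (IPS and Rademacher complexity)** Identify a finite signed measure $\lambda$ with the element $f\mapsto\int f\,d\lambda$ of $\ell^\infty(\mathfrak F)$, and write $\|\cdot\|$ for the supremum norm of this space. The IPS generated by $\mathfrak F$ and its Rademacher complexity are
$$\mathcal D_{\mathfrak F}(\mu,\nu)=\|\mu-\nu\|,\qquad \mathfrak R_m=\sup_\mu\mathbb E\Big\|\frac1m\sum_{i=1}^m\sigma_i\delta_{x_i}\Big\|,$$
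where $x_{1:m}$ is i.i.d. from $\mu$ and $\sigma_{1:m}$ are independent uniform signs.

---

**Algorithm 1: Subsampled IPS–ABC**

Fix $m\le n$, a tolerance $\varepsilon>0$ and an acceptance function $K$. For each proposal:

1. Draw $\theta\sim\pi$ and an i.i.d. sample $z_{1:m}$ from $\mu_\theta$.
2. Draw a new, uniformly random subset $I\subseteq\{1,\dots,n\}$ of size $m$.
3. Accept $\theta$ with probability $K(\mathcal D_{\mathfrak F}(\hat\mu_{z_{1:m}},\hat\mu_{y_I})/\varepsilon)$.

---

We use either $K_0=\mathbb 1_{[0,1]}$ or $K_1(t)=(1-t^2)_+^2$. Smooth acceptance functions are customary in ABC (e.g., Fearnhead and Prangle, 2012). With $m=n$ and $K=K_0$, Algorithm 1 is the rejection algorithm of Legramanti et al. (2022). The ABC posterior $\pi_n^{(\varepsilon)}$ is the law of an accepted draw given $y_{1:n}$, and $\bar\theta_n$ denotes its mean.

Our main tool compares two empirical processes that have nearly the same mean but different sampling distributions.

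**Lemma 1 (Comparison inequality)** *Let $P_0,P_1$ be distributions on $\mathcal Y^2$ and let $a_0,a_1\in\ell^\infty(\mathfrak F)$. For $t\in[0,1]$, put $P_t=(1-t)P_0+tP_1$ and*
$$T_t=(1-t)a_0+ta_1+\frac1m\sum_{i=1}^m(\delta_{z_i}-\delta_{y_i}),\qquad (z_i,y_i)\ \text{i.i.d. from }P_t.$$
*Let $\varphi:[0,\infty)\to\mathbb R$ have an $L_2$–Lipschitz derivative, with $0\le\varphi'\le L_1$ and $\varphi'=0$ on $[\rho,\infty)$, where $\rho=\infty$ is allowed. Set $q=\sup_t\mathbb P(\|T_t\|\le\rho+4/m)$. Then, for a universal constant $C$,*
$$\big|\mathbb E\varphi(\|T_1\|)-\mathbb E\varphi(\|T_0\|)\big|\le Cq^{1/2}\Big[L_1\|\mathbb ET_1-\mathbb ET_0\|+\Big(L_1\mathfrak R_m+\frac{L_2}m\Big)d_H(P_0,P_1)\Big].$$

The triangle inequality would give an error of order $\mathfrak R_m$, however close $P_0$ and $P_1$ are. Lemma 1 multiplies this error by their Hellinger distance. On the bulk of the ABC posterior that distance is of the order of the tolerance, which can be taken proportional to $\mathfrak R_m$. This is the origin of the square.

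## 3 Accuracy and efficiency of the IPS–ABC posterior mean

Let $U\subseteq\Theta$ be a ball with centre $\theta^*$ and radius $r_0>0$, and write $\mu^*=\mu_{\theta^*}$. We make the following assumptions.

- **(C1)** The data $y_{1:n}$ differ in at most $\alpha_nn$ positions from an i.i.d. sample $y^\circ_{1:n}$ from $\mu^*$.
- **(C2)** The prior has a finite second moment, and its density is Lipschitz on $U$ with $\pi(\theta^*)>0$.
- **(C3)** For some $\kappa>0$, $\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)\ge2\kappa\min\{|\theta-\theta^*|,r_0\}$ for all $\theta\in\Theta$.
- **(C4)** There are a linear map $V:\mathbb R^p\to\ell^\infty(\mathfrak F)$ and a constant $C_0$ such that, for $|u|\le r_0$,
$$d_H(\mu_{\theta^*+u},\mu^*)\le C_0|u|,\qquad\|\mu_{\theta^*+u}-\mu^*-Vu\|\le C_0|u|^2.$$

Assumption (C1) allows adversarial contamination, and (C3) is an identifiability condition. The first part of (C4) follows from differentiability in quadratic mean. The second holds for every bounded $\mathfrak F$ if the model density is twice continuously differentiable as a map from $\Theta$ to $L^1$.

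In what follows, $m$ and $\varepsilon$ may depend on $n$. The $O_P$ bounds in Theorems 1–2 and Corollary 1(i) are uniform over all models and priors that satisfy the assumptions with the same constants.

**Example 1 (MMD and Kolmogorov–Smirnov distance)** For the Kolmogorov–Smirnov distance, and for MMD with a bounded continuous kernel on $\mathbb R^d$, one has $\mathfrak R_m=O(m^{-1/2})$ and $\mathfrak F$ is Donsker under every distribution. The former is a metric, and so is the latter when the kernel is characteristic.

**Example 2 (Wasserstein distance)** For the 1–Wasserstein distance on $[0,1]^d$, $\mathfrak R_m$ is at most of order $m^{-1/2}$ if $d=1$, $m^{-1/2}\log m$ if $d=2$, and $m^{-1/d}$ if $d\ge3$. This follows from Fournier and Guillin (2015) by desymmetrization.

### 3.1 Accuracy and robustness

We begin with the standard rejection algorithm. For independent i.i.d. samples $x_{1:n},x'_{1:n}$ from $\mu^*$, define
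$$M_n(u)=\mathbb E\|\hat\mu_{x_{1:n}}-\hat\mu_{x'_{1:n}}+Vu\|,\qquad B_n=\{u\in\mathbb R^p:M_n(u)\le\varepsilon\}.$$
Since $M_n$ is even and convex, $B_n$ is a symmetric convex set. It does not depend on the data.

**Theorem 1 (Squared rate)** *Assume (C1)–(C4), and let $m=n$ and $K=K_0$. Suppose that $\varepsilon\ge4\mathfrak R_n$ and $\eta_n:=\varepsilon+(n^{-1/2}+\alpha_n)/\varepsilon\to0$. Then the total variation distance between $\pi_n^{(\varepsilon)}$ and the uniform distribution on $\theta^*+B_n$ is $O_P(\eta_n)$, and*
$$\bar\theta_n-\theta^*=O_P(n^{-1/2}+\alpha_n+\varepsilon^2).$$
*In particular, if $\mathfrak R_n\to0$ and $\alpha_n\to0$, the choice $\varepsilon=4\mathfrak R_n+n^{-1/4}+\alpha_n^{1/2}$ gives*
$$\bar\theta_n-\theta^*=O_P(n^{-1/2}+\alpha_n+\mathfrak R_n^2).$$

With clean data, the mean of Wasserstein–ABC is therefore $\sqrt n$–consistent for $d\le4$, and has error $O_P(n^{-2/d})$ for $d>4$. The tolerance does not depend on the model.

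For short synthetic samples, the argument behind Theorem 1 would leave an error of order $m^{-1/2}$. A smooth acceptance function removes it.

**Theorem 2 (Short synthetic samples)** *Assume (C1)–(C4), and let $m\le n$ and $K=K_1$. Suppose that $\varepsilon\ge8\mathfrak R_m$ and $\eta_n\to0$. Then there are functions $\psi_n:\mathcal Y\to\mathbb R^p$, with $\int\psi_n\,d\mu^*=0$ and $\|\psi_n\|_\infty=O(1)$, such that*
$$\bar\theta_n-\theta^*=\frac1n\sum_{i=1}^n\psi_n(y_i^\circ)+O_P\Big(\frac{\sqrt m}{n}+\alpha_n+\varepsilon^2\Big).\tag{1}$$
*In particular, if $\mathfrak R_m\to0$ and $\alpha_n\to0$, the choice $\varepsilon=8\mathfrak R_m+n^{-1/4}+\alpha_n^{1/2}$ gives*
$$\bar\theta_n-\theta^*=O_P(n^{-1/2}+\alpha_n+\mathfrak R_m^2).$$

Thus $m$ only needs to satisfy $\mathfrak R_m=O(n^{-1/4})$. This means $m\asymp\sqrt n$ in Example 1, and $m\asymp n^{3/4}$ for the Wasserstein distance in dimension three. If $m=o(n)$ and $\alpha_n+\varepsilon^2=o(n^{-1/2})$, then (1) also gives a normal approximation for $\sqrt n(\bar\theta_n-\theta^*)$, whether or not $\mathfrak F$ is Donsker.

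Neither the term $\varepsilon^2$ nor the threshold $\sqrt n$ can be improved.

**Proposition 1 (Sharpness)**

*(i) In the setting of Theorem 1 or 2, let $\Theta$ and $\pi$ be bounded. For some $c>0$, with probability tending to one, at least one of the priors proportional to $\pi(\theta),\pi(\theta)e^{\theta_1},\dots,\pi(\theta)e^{\theta_p}$ gives $|\bar\theta_n-\theta^*|\ge c\varepsilon^2$.*

*(ii) Let $\mu_\theta=N(\theta,1)$, and fix any acceptance rule based on $(z_{1:m},y_{1:n})$ that has positive acceptance probability. The ABC posterior means under the priors $N(0,1)$ and $N(1,1)$ differ by at least $1/(m+1)$. Hence they cannot both be $\sqrt n$–consistent if $m=o(\sqrt n)$.*

The next example shows that a smaller tolerance cannot, in general, improve on $\mathfrak R_n^2$ at a feasible cost.

**Example 3 (The exponent two is optimal)** Let $\mu_\theta=\mathrm{Bernoulli}(\theta)\otimes\mathrm{Unif}[0,1]^d$, with $d\ge5$, $\theta^*=1/2$ and a uniform prior. Let $\mathcal D_{\mathfrak F}$ be the larger of the absolute difference between the Bernoulli means and the Wasserstein distance between the second marginals, for the sup–norm on $[0,1]^d$. Then $\mathfrak R_n\asymp n^{-1/d}$. Take $m=n$ and $K=K_0$.

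Acceptance requires at least half of the synthetic points to lie within $2\varepsilon$ of an observed point. This has probability at most $2^n[n(4\varepsilon)^d]^{n/2}$, so an acceptance probability above $e^{-n}$ forces $\varepsilon\ge cn^{-1/d}$. Since the acceptance probability factorizes, the ABC posterior equals the one based on the Bernoulli mean alone. Proposition 1(i), applied to that single test function, then gives an error of order at least $\mathfrak R_n^2$ for one of two priors.

### 3.2 Efficiency

We next ask how much information short simulations lose. This requires one more assumption.

- **(C5)** $\mathcal D_{\mathfrak F}$ is a metric, $\mathfrak R_m=O(m^{-1/2})$ and $\mathfrak F$ is $\mu^*$–Donsker. The model is differentiable in quadratic mean at $\theta^*$, with score $s$ and nonsingular Fisher information $\mathcal I$.

**Theorem 3 (Efficiency)** *Assume (C1)–(C5) with $\alpha_n=0$, and let $K=K_1$. Suppose that $m/\sqrt n\to\infty$, $m/n\to0$ and $\varepsilon=\tau/\sqrt m$ for a fixed $\tau>0$. Then there is a bounded, centred function $\psi^{(\tau)}$, not depending on the prior or on the sequence $m$, such that*
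$$\sqrt n(\bar\theta_n-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi^{(\tau)}(y_i)+o_P(1).$$
*Moreover, $\psi^{(\tau)}\to\mathcal I^{-1}s$ in $L^2(\mu^*)$ as $\tau\to0$. In particular, the asymptotic covariance of $\bar\theta_n$ tends to $\mathcal I^{-1}$.*

The constant $\tau$ acts like the tuning constant of a robust estimator. Every $\tau>0$ gives a bounded influence function, and small values give almost full efficiency. The algorithm does not estimate the score, and the score need not belong to the linear span of $\mathfrak F$.

### 3.3 Simulation cost

Suppose that $N$ synthetic observations can be generated in total. Run Algorithm 1 with $K=K_1$ for $\lfloor N/m\rfloor$ proposals, and let $\hat\theta_{n,N}$ be the average of the accepted values.

**Corollary 1 (Simulation cost)** *Assume (C1)–(C4) with $\alpha_n=0$, suppose that $\mathfrak R_m\le Am^{-1/2}$ for all $m$, and let $n,N\to\infty$.*

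*(i) If $m=\lceil\min\{n^{1/2},N^{2/(p+4)}\}\rceil$ and $\varepsilon=8Am^{-1/2}$, then*
$$\hat\theta_{n,N}-\theta^*=O_P\big(n^{-1/2}+N^{-2/(p+4)}\big).$$

*(ii) If (C5) holds and $N/n^{1+p/4}\to\infty$, however slowly, then there are sequences $m$ and $\varepsilon$ for which*
$$\sqrt n(\hat\theta_{n,N}-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}s(y_i)+o_P(1).$$

By comparison, with $m=n$ and $\varepsilon\asymp n^{-1/2}$ the acceptance probability is $O_P(n^{-p/2})$, by (7) below. A single accepted draw then costs at least of order $n^{1+p/2}$ simulated observations.

Call a method *non–adaptive* if it chooses parameters $\theta_1,\dots,\theta_N$ before seeing the data or any simulation, and receives one independent draw from each $\mu_{\theta_i}$. The parameters may be random or repeated, and the output may be any function of the data and the simulations. This covers rejection ABC for every $m$, regression adjustments, and amortized neural estimators.

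Let $\mathcal G$ be the family of models $\mu_\theta=N(g(\theta),I_p)$ on $\Theta=[0,1]^p$ such that $g-\mathrm{id}$ and its first two derivatives have norm at most $1/2$. Take the uniform prior and $\theta^*\in[1/4,3/4]^p$. For any bounded IPS that is a metric, (C2)–(C4) then hold with common constants, by compactness and the smoothness of Gaussian translates in $L^1$.

**Theorem 4 (Optimality)** *There is $c_p>0$ such that, for all $n$ and $N$, every non–adaptive estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal G}\ \sup_{\theta^*\in[1/4,3/4]^p}\mathbb P\big(|\tilde\theta-\theta^*|\ge c_pN^{-2/(p+4)}\big)\ge1/3.$$

The proof is the classical two–point argument of nonparametric regression (Stone, 1980). Together with the parametric bound $n^{-1/2}$, it shows that Algorithm 1 is rate–optimal at every budget. In particular, $n^{1+p/4}$ is the exact order of the non–adaptive simulation cost of $\sqrt n$–consistent inference over $\mathcal G$.

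## 4 Discussion

In smooth well–specified models, the Rademacher complexity sets the tolerance, and hence the spread, of the IPS–ABC posterior. Its effect on the centre is only of second order. For point estimation with MMD or the Kolmogorov–Smirnov distance, this suggests replacing the convention $m=n$ with $m$ slightly above $\sqrt n$.

The results have four limits. First, the posterior has spread of order $\varepsilon\gg n^{-1/2}$, so uncertainty about $\bar\theta_n$ should be assessed through (1) and not through credible sets. Second, for $m\ll n$ the proofs use both subsampling and the smooth acceptance function, and they do not cover a hard comparison with the full data set. Third, exact efficiency in Corollary 1(ii) uses a sequence $\tau_n\to0$ that is not explicit. Fourth, Theorem 4 does not apply to sequential methods, which can concentrate their simulations near $\theta^*$.

The symmetry argument also requires the model to be correct up to a vanishing contamination. Under general misspecification, the concentration bounds of Legramanti et al. (2022) remain the relevant ones.

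## A Proofs

Constants $C,c>0$ may change between lines. We shrink $r_0$ so that $C_0r_0\le\kappa$, and note that (C3)–(C4) give $2\kappa|u|\le\|Vu\|\le C|u|$. For symmetrization, contraction, and the inequalities of Efron–Stein, Hoeffding and McDiarmid, see Boucheron et al. (2013).

The first lemma is a version of the classical fact that type 2 can be checked on vectors of equal norm (James, 1978).

**Lemma 2** *One has $\mathfrak R_m\ge(10m)^{-1/2}$. Moreover, for all $x_{1:m}\in\mathcal Y^m$ and $a\in\mathbb R^m$,*
$$\mathbb E\Big\|\sum_i\sigma_ia_i\delta_{x_i}\Big\|^2\le20m\mathfrak R_m^2|a|^2.$$

*Proof.* Let $|a|=1$. Draw $m$ independent labels with probabilities $p_i=(a_i^2+1/m)/2$, give each an independent sign, and let $S_i$ be the sum of the signs with label $i$. With $\lambda_i=mp_i\ge1/2$, we have $\mathbb ES_i^2=\lambda_i$ and $\mathbb ES_i^4\le\lambda_i+3\lambda_i^2\le5\lambda_i^2$. Hölder's inequality gives $\mathbb E|S_i|\ge(\lambda_i/5)^{1/2}\ge(m/10)^{1/2}|a_i|$.

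The vector $(S_i)$ has the law of $(\sigma_i|S_i|)$. By Jensen's inequality and contraction,
$$m\mathfrak R_m\ge\mathbb E\Big\|\sum_i\sigma_i|S_i|\delta_{x_i}\Big\|\ge(m/10)^{1/2}\,\mathbb E\Big\|\sum_i\sigma_ia_i\delta_{x_i}\Big\|.$$
Taking $a=(1,0,\dots,0)$ and the supremum over $x_1$ proves the first claim. By Efron–Stein, the variance of the last norm is at most $1\le10m\mathfrak R_m^2$, which proves the second. ∎

Symmetrization gives $\mathbb E\|\hat\mu_{x_{1:m}}-\mu\|\le2\mathfrak R_m$. Together with McDiarmid's inequality and Lemma 2, this implies
$$\mathbb E\|\hat\mu_{x_{1:m}}-\mu\|^k\le C_k\mathfrak R_m^k\qquad\text{for all }k\ge1.\tag{2}$$
Next, let $S$ be the average of $m$ i.i.d. signed measures of norm at most 2. Hoeffding's inequality, applied to a function that almost attains $\|\mathbb ES\|$, gives
$$\mathbb P(\|S\|\le t)\le\exp\{-m(\|\mathbb ES\|-t)_+^2/8\}.\tag{3}$$

**Proof of Lemma 1.** Suppose first that the norm is the maximum over a finite subclass of $\mathfrak F$. For each $T$, choose measurably a linear functional $\ell_T$ of norm at most one with $\ell_T(T)=\|T\|$. Put $\Phi(T)=\varphi(\|T\|)$ and $\nabla_T=\varphi'(\|T\|)\ell_T$.

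Fix $t\in(0,1)$ and write $T=T_t$ and $\xi_i=\delta_{z_i}-\delta_{y_i}$. Let $\chi=\mathbb 1\{\|T\|\le\rho+4/m\}$ and $q_t=\mathbb E\chi$, so that $\nabla_T$ has norm at most $L_1\chi$. Let $w=d(P_1-P_0)/dP_t$ and $w_i=w(z_i,y_i)$. Then $\mathbb Ew_i=0$ and
$$\|w\|_2^2:=\mathbb Ew_i^2\le\frac{2d_H^2(P_0,P_1)}{\min(t,1-t)}.\tag{4}$$

The function $G(t)=\mathbb E\Phi(T_t)$ is Lipschitz. Wherever it is differentiable,
$$G'(t)=\sum_i\mathbb E[w_i\Phi(T)]+\mathbb E\nabla_T(a_1-a_0).$$
Indeed, the sum is the derivative through $P_t^{\otimes m}$, which is polynomial in $t$. By convexity of the norm and $\varphi'\ge0$, the last term lies between the left and right derivatives through the shift, and these agree when $G'(t)$ exists.

Let primes denote independent copies, and set $T^i=T-(\xi_i-\xi_i')/m$. Define
$$b_i=\Phi(T)-\Phi(T^i)-\nabla_{T^i}(T-T^i),\qquad b_i'=\Phi(T^i)-\Phi(T)-\nabla_T(T^i-T).$$
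The pair $(z_i,y_i)$ is independent of $(T^i,\xi_i')$, and $T^i$ has the law of $T$. Since $\mathbb Ew_i=0$, it follows that
$$\mathbb E[w_i\Phi(T)]=m^{-1}\,\mathbb E\nabla_T(\mathbb E[w_i\xi_i])+\mathbb E[w_ib_i].$$
As $\mathbb E[w_i\xi_i]+a_1-a_0=\mathbb ET_1-\mathbb ET_0$, we obtain
$$G'(t)=\mathbb E\nabla_T(\mathbb ET_1-\mathbb ET_0)+\sum_i\mathbb E[w_ib_i].\tag{5}$$

The remainders $b_i$ are almost nonnegative. Indeed, $\|T-T^i\|\le4/m$, so both $b_i$ and $b_i'$ vanish when $\chi=0$. Taylor's formula for $\varphi$, the inequality $\varphi'\ge0$ and convexity of the norm then give $b_i,b_i'\ge-8L_2\chi/m^2$. Consequently,
$$|b_i|\le b_i+b_i'+\frac{24L_2\chi}{m^2}=\frac1m(\nabla_T-\nabla_{T^i})(\xi_i-\xi_i')+\frac{24L_2\chi}{m^2}.$$

Multiply by $W_i=|w_i|+|w_i'|$ and take expectations. Swapping the $i$th pair with its copy preserves $W_i$, exchanges $T$ and $T^i$, and changes the sign of $\xi_i-\xi_i'$. Therefore
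$$\sum_i\mathbb E|w_ib_i|\le\frac2m\,\mathbb E\nabla_T\Big(\sum_iW_i(\xi_i-\xi_i')\Big)+\frac{48L_2}{m}q_t^{1/2}\|w\|_2.$$
The terms $W_i(\xi_i-\xi_i')$ are independent and symmetric, so they can be multiplied by independent signs. Applying Lemma 2 conditionally to each of their four Dirac components gives
$$\mathbb E\Big\|\sum_iW_i(\xi_i-\xi_i')\Big\|^2\le Cm^2\mathfrak R_m^2\|w\|_2^2.$$
By Cauchy–Schwarz and (5),
$$|G'(t)|\le Cq_t^{1/2}\big[L_1\|\mathbb ET_1-\mathbb ET_0\|+(L_1\mathfrak R_m+L_2/m)\|w\|_2\big].$$

Integrate over $t$, using (4) and the integrability of $\min(t,1-t)^{-1/2}$. Now let the finite subclasses increase to $\mathfrak F$. The probabilities $q_t$ decrease to their values for $\mathfrak F$, which are at most $q$, and dominated convergence concludes the proof. ∎

**Proof of Theorem 1.** By symmetrization, $M_n(0)\le2\mathfrak R_n\le\varepsilon/2$. Hence $\|Vu\|\le M_n(u)\le\varepsilon/2+\|Vu\|$, and $B_n$ lies between the centred balls of radii $c\varepsilon$ and $\varepsilon/(2\kappa)$. Let $\beta$ be the norm on $\mathbb R^p$ with unit ball $B_n$. Convexity of $M_n$ along rays gives
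$$|M_n(u)-\varepsilon|\ge|\beta(u)-1|\,\varepsilon/2.$$

For $z_{1:n}$ drawn from $\mu_{\theta^*+u}$, let $D_u$ and $D_u^\circ$ be its discrepancies from $y_{1:n}$ and $y^\circ_{1:n}$. Then $|D_u-D_u^\circ|\le2\alpha_n\le\varepsilon$ for large $n$. Write $L(u)=\mathbb P(D_u\le\varepsilon\mid y_{1:n})$.

Suppose that $|u|\le4\varepsilon/\kappa$. Apply Lemma 1 with $\varphi(x)=x$, $(P_0,a_0)=(\mu^*\otimes\mu^*,Vu)$ and $(P_1,a_1)=(\mu_{\theta^*+u}\otimes\mu^*,0)$. By (C4),
$$|\mathbb ED_u^\circ-M_n(u)|\le C(|u|^2+\mathfrak R_n|u|)\le C\varepsilon^2.$$
If $\mathbb 1\{D_u\le\varepsilon\}\ne\mathbb 1_{B_n}(u)$, then $|D_u-M_n(u)|\ge|M_n(u)-\varepsilon|$. McDiarmid's inequality for $D_u^\circ$ thus gives
$$\mathbb E|L(u)-\mathbb 1_{B_n}(u)|\le2\exp\Big\{-\frac n4\Big(\frac\varepsilon2|\beta(u)-1|-C\varepsilon^2-2\alpha_n\Big)_+^2\Big\}.$$
In this region $\beta(u)\le C$, and the image of Lebesgue measure under $\beta$ has density $p\operatorname{vol}(B_n)t^{p-1}$. The last bound therefore integrates to at most $C\varepsilon^p\eta_n$.

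For $|u|>4\varepsilon/\kappa$, (3) and (C3) give $\mathbb EL(u)\le\exp\{-cn\min(|u|,r_0)^2\}$. The integral of this bound against $(1+|u|/\varepsilon)\pi(\theta^*+u)$ is at most $Cn^{-p/2}+Ce^{-cn}/\varepsilon$. This is at most $C\varepsilon^p\eta_n$, because $\varepsilon\sqrt n\to\infty$.

Finally, $|\pi(\theta^*+u)-\pi(\theta^*)|\le C\varepsilon$ on $B_n$. Altogether,
$$\mathbb E\int\Big(1+\frac{|u|}\varepsilon\Big)\big|\pi(\theta^*+u)L(u)-\pi(\theta^*)\mathbb 1_{B_n}(u)\big|\,du\le C\varepsilon^p\eta_n.\tag{6}$$
By Markov's inequality, the normalizing constant of the posterior is $\pi(\theta^*)\operatorname{vol}(B_n)[1+O_P(\eta_n)]$, and the total variation bound follows. Since $\int_{B_n}u\,du=0$, (6) also gives $\bar\theta_n-\theta^*=O_P(\varepsilon\eta_n)$. ∎

**Proof of Theorem 2.** For a distribution $\nu$ and $j\in\{0,1\}$, define
$$H_j(\nu)=\int h^j\,\pi(\theta^*+\varepsilon h)\,\mathbb E_hK_1\big(\|\hat\mu_{z_{1:m}}-\nu\|/\varepsilon\big)\,dh.$$
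Here $h^0=1$, $h^1=h$, and the subscript $h$ means that $z_{1:m}$ is drawn from $\mu_{\theta^*+\varepsilon h}$. Let $Z_j$ and $Z_j^\circ$ be the averages of $H_j(\hat\mu_{y_I})$ and $H_j(\hat\mu_{y^\circ_I})$ over all subsets $I$ of size $m$. The acceptance probability is $\varepsilon^pZ_0$, and $\bar\theta_n-\theta^*=\varepsilon Z_1/Z_0$.

In Steps 1–3 we replace $\varepsilon\ge8\mathfrak R_m$ by the weaker condition $\varepsilon\ge c_0\mathfrak R_m$, for a fixed $c_0>0$. By Lemma 2, it implies $m\varepsilon^2\ge c$.

*Step 1: localization.* Let $\gamma(\nu)=1+\|\nu-\mu^*\|/\varepsilon$. We claim that
$$\int(1+|h|)^2\pi(\theta^*+\varepsilon h)\,\mathbb P_h(\|\hat\mu_{z_{1:m}}-\nu\|\le\varepsilon)\,dh\le C\gamma(\nu)^{p+2}.\tag{7}$$
By (C2), the integral is always at most $C\varepsilon^{-p-2}$, which suffices if $\varepsilon\gamma(\nu)\ge\kappa r_0$. Otherwise, the region $|h|\le\gamma(\nu)/\kappa$ corresponds to parameters in $U$ and contributes at most $C\gamma(\nu)^{p+2}$. Outside this region, (3) and (C3) bound the probability by $\exp\{-m\kappa^2\min(\varepsilon|h|,r_0)^2/8\}$. The contribution is then at most $C+C\varepsilon^{-p-2}e^{-cm}\le C$, which proves (7).

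Since $K_1$ is Lipschitz and vanishes on $[1,\infty)$, (7) implies
$$|H_j(\nu)-H_j(\nu')|\le C\varepsilon^{-1}\|\nu-\nu'\|\,[\gamma(\nu)+\gamma(\nu')]^{p+2}.\tag{8}$$

*Step 2: bias.* Put $\Lambda(h)=\mathbb E_hK_1(\|\hat\mu_{z_{1:m}}-\hat\mu_{y^\circ_{1:m}}\|/\varepsilon)$, with the expectation over both samples. Then $\mathbb EZ_1^\circ=\int h\,\pi(\theta^*+\varepsilon h)\Lambda(h)\,dh$.

Let $u=\varepsilon h$ satisfy $|u|\le r_0$. Apply Lemma 1 with $\varphi=-K_1(\cdot/\varepsilon)$, $\rho=\varepsilon$, $a_0=a_1=0$, and
$$P_0=\mu_{\theta^*+u}\otimes\mu^*,\qquad P_1=\mu^*\otimes\mu_{\theta^*-u}.$$
The two samples have the same size and the discrepancy is symmetric. Hence the two expectations in the lemma are $-\Lambda(h)$ and $-\Lambda(-h)$.

By (C4), $d_H(P_0,P_1)\le C|u|$ and $\|\mathbb ET_t-Vu\|\le C_0|u|^2$ for all $t$. In particular $\|\mathbb ET_t\|\ge\kappa|u|$, so (3) bounds both $q$ and $\Lambda(h)$ by $Ce^{-c|h|^2}$. With $L_1=C/\varepsilon$ and $L_2=C/\varepsilon^2$, the lemma gives
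$$|\Lambda(h)-\Lambda(-h)|\le C\varepsilon(|h|+|h|^2)e^{-c|h|^2}.$$
Also $|\pi(\theta^*+u)-\pi(\theta^*-u)|\le C\varepsilon|h|$. Pairing $h$ with $-h$, the region $\varepsilon|h|\le r_0$ contributes at most $C\varepsilon$ to $|\mathbb EZ_1^\circ|$. By (3), its complement contributes at most $C\varepsilon^{-p-1}e^{-cm}\le C\varepsilon$. Thus
$$|\mathbb EZ_1^\circ|\le C\varepsilon.\tag{9}$$

*Step 3: fluctuations.* Abbreviate $H_j=H_j(\hat\mu_{y^\circ_{1:m}})$, and let $g_j(y)=\mathbb E[H_j\mid y_1^\circ=y]-\mathbb EH_j$. Changing one observation moves the empirical distribution by at most $2/m$. By (2), (8) and Efron–Stein,
$$\|g_j\|_\infty\le\frac C{m\varepsilon},\qquad\mathbb E|H_j-\mathbb EH_j|^2\le\frac C{m\varepsilon^2}.$$
Now $Z_j^\circ$ is a $U$–statistic with kernel $H_j$. In its Hoeffding decomposition (Hoeffding, 1948), the variance of the degree–$k$ part is that of the degree–$k$ part of $H_j$, multiplied by $\binom mk/\binom nk\le(m/n)^k$. Therefore
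$$Z_j^\circ=\mathbb EH_j+\frac mn\sum_{i=1}^ng_j(y_i^\circ)+O_P\Big(\frac{\sqrt m}{n\varepsilon}\Big)=\mathbb EH_j+O_P\Big(\frac1{\varepsilon\sqrt n}\Big).\tag{10}$$

To account for contamination, let $F$ be the fraction of altered observations in the random subset $I$. Hypergeometric moment and tail bounds give $(\mathbb EF^2)^{1/2}\le2\alpha_n+1/m$ and $\mathbb E(F/\varepsilon)^k\le C_k$. Since $\|\hat\mu_{y_I}-\hat\mu_{y_I^\circ}\|\le2F$, (2), (8) and Cauchy–Schwarz yield
$$\mathbb E|Z_j-Z_j^\circ|\le C(\alpha_n+1/m)/\varepsilon\le C(\alpha_n/\varepsilon+\varepsilon).\tag{11}$$

*Step 4: conclusion.* For $|h|\le c$, the expected discrepancy between $z_{1:m}$ and $y_{1:m}^\circ$ is at most $4\mathfrak R_m+C\varepsilon|h|\le3\varepsilon/4$. By Markov's inequality $\Lambda(h)\ge K_1(7/8)/7$, and so $\mathbb EH_0\ge c$. This is the only use of the constant 8.

By (9)–(11), $Z_0=\mathbb EH_0+O_P(\eta_n)$ and $Z_1=O_P(\eta_n)$. Hence
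$$\bar\theta_n-\theta^*=\varepsilon Z_1/\mathbb EH_0+O_P(\varepsilon\eta_n^2),\qquad\text{where}\quad\varepsilon\eta_n^2\le C(\varepsilon^2+\sqrt m/n+\alpha_n).$$
Substituting (9)–(11) once more proves (1), with $\psi_n=m\varepsilon g_1/\mathbb EH_0$. ∎

**Proof of Proposition 1.** Multiplying the prior by $e^{a\theta_j}$ tilts the ABC posterior by the same factor. The derivative in $a$ of the $j$th coordinate of the mean is then the posterior variance of $\theta_j$.

(i) Since $\Theta$ is bounded, for $a\in[0,1]$ this variance is at least a constant times its value at $a=0$. The changes in the $p$ coordinates therefore sum to at least a constant times the trace of the posterior covariance under $\pi$. By the previous proofs, with probability tending to one the acceptance probability is at least $c\varepsilon^p$. The posterior density is then at most $C\varepsilon^{-p}$, so the trace is at least $c\varepsilon^2$.

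(ii) Under the prior $N(a,1)$, the ABC posterior is a mixture of the exact posteriors given $z_{1:m}$, each of which has variance $1/(m+1)$. Its variance is therefore at least $1/(m+1)$. Integrate over $a\in[0,1]$. ∎

**Proof of Theorem 3.** Constants may now depend on $\tau$. Steps 1–3 of the proof of Theorem 2 apply, since $\varepsilon\ge c_0\mathfrak R_m$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu^*)$.

The span of $\mathfrak F\cup\{1\}$ is dense in $L^2(\mu^*)$. Otherwise, the positive and negative parts of an orthogonal function would give two distinct distributions at discrepancy zero. Thus the tight Brownian bridge $\mathbb G$ on $\mathfrak F$ extends to $L^2(\mu^*)$. Let $\mathbb G'$ be an independent copy. Differentiability in quadratic mean gives $(Vh)(f)=\langle f,h^\top s\rangle$.

*Step 1: the limit of $\psi_n$.* By the Donsker property, $X_m=\sqrt m(\hat\mu_{y_{1:m}}-\mu^*)$ converges weakly to $\mathbb G$. Under $\theta^*+h/\sqrt m$, the process $\sqrt m(\hat\mu_{z_{1:m}}-\mu^*)$ converges weakly to $\mathbb G'+Vh$ (van der Vaart and Wellner, 1996, Theorem 3.10.12). For $x\in\ell^\infty(\mathfrak F)$, define
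$$J_j(x)=\int h^j\,\mathbb EK_1(\|\mathbb G'+Vh-x\|/\tau)\,dh.$$
These functions are continuous and grow polynomially, because $K_1$ vanishes unless $2\kappa|h|\le\tau+\|x\|+\|\mathbb G'\|$.

Weak convergence to a tight limit is uniform over bounded Lipschitz test functions. Dominated convergence, with the tail bounds used for (7), therefore gives
$$\tau^{p+j}H_j(\nu)/\pi(\theta^*)-J_j\big(\sqrt m(\nu-\mu^*)\big)\to0,$$
uniformly over $\nu$ with $\sqrt m\|\nu-\mu^*\|$ bounded. By (2) and (7), for $\nu=\hat\mu_{y_{1:m}}$ this difference tends to zero in mean square.

In particular, $\tau^p\mathbb EH_0/\pi(\theta^*)\to\mathbb EJ_0(\mathbb G)$. The limit is positive, since a tight centred Gaussian law charges every centred ball. So (1) holds, and its remainder is $o_P(n^{-1/2})$.

For a function $\Psi$ of $X_m$, let $\Pi_m\Psi(y)=\sqrt m\,(\mathbb E[\Psi\mid y_1=y]-\mathbb E\Psi)$. The Hoeffding decomposition gives $\|\Pi_m\Psi\|_2^2\le\mathbb E|\Psi(X_m)|^2$. If $\Psi$ is a smooth, compactly supported function of finitely many coordinates $f_1,\dots,f_k$, then Taylor's formula gives
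$$\Pi_m\Psi\to\sum_l\mathbb E[\partial_l\Psi(\mathbb G)]\Big(f_l-\int f_l\,d\mu^*\Big)\quad\text{uniformly on }\mathcal Y.$$
By Gaussian integration by parts, the inner product of this limit with any $\phi$ is $\mathbb E[\Psi(\mathbb G)\mathbb G(\phi)]$.

Such functions $\Psi$ are dense in $L^2$ of the law of $\mathbb G$, and $\mathbb E|(J_1-\Psi)(X_m)|^2\to\mathbb E|(J_1-\Psi)(\mathbb G)|^2$ by (2). The bound on $\Pi_m$ then shows that $\psi_n$ converges in $L^2(\mu^*)$ to the function $\psi^{(\tau)}$ defined by
$$\langle\psi^{(\tau)},\phi\rangle=\frac{\mathbb E[J_1(\mathbb G)\mathbb G(\phi)]}{\mathbb EJ_0(\mathbb G)},\qquad\phi\in L^2(\mu^*).\tag{12}$$
It is bounded because the $\psi_n$ are uniformly bounded. This proves the expansion.

*Step 2: the limit $\tau\to0$.* The process $W=\mathbb G'-\mathbb G$ is independent of $\mathbb G'+\mathbb G$. Thus $\mathbb G(\phi)$ can be replaced by $-W(\phi)/2$ inside the integral defining the numerator of (12).

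Let $\zeta=\mathcal I^{-1}W(s)$, which has law $N(0,2\mathcal I^{-1})$, and let $W^\perp(\phi)=W(\phi)-\zeta^\top\langle s,\phi\rangle$. Then $W^\perp$ is independent of $\zeta$, $W^\perp(s)=0$, and $W=W^\perp+V\zeta$ on $\mathfrak F$. Substitute $v=h+\zeta$, and let $\mathbb E_\tau$ denote expectation under the probability measure proportional to
$$K_1(\|W^\perp+Vv\|/\tau)\,dv\,d\mathbb P.$$
Under this measure, $\zeta$ keeps its law and is independent of $(v,W^\perp)$. Hence
$$\langle\psi^{(\tau)},\phi\rangle=-\tfrac12\mathbb E_\tau\big[(v-\zeta)\big(W^\perp(\phi)+\zeta^\top\langle s,\phi\rangle\big)\big]=\langle\mathcal I^{-1}s,\phi\rangle-\tfrac12\mathbb E_\tau[vW^\perp(\phi)].\tag{13}$$

We claim that
$$\mathbb E_\tau W^\perp(\phi)^2\le\mathbb EW^\perp(\phi)^2\le2\|\phi\|_2^2.\tag{14}$$
By Gaussian regression, $W^\perp=W^\perp(\phi)\,e+W''$ on $\mathfrak F$, with $e$ deterministic and $W''$ independent of $W^\perp(\phi)$. Under $\mathbb E_\tau$, the law of $W^\perp(\phi)$ is reweighted by
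$$k(r)=\int\mathbb EK_1(\|re+W''+Vv\|/\tau)\,dv.$$
This function is even. It is also log–concave, because $K_1$ is nonincreasing and log–concave and marginals preserve log–concavity (Prékopa, 1973). Here one applies Prékopa's theorem to finite subclasses on which $V$ is injective, and passes to the limit. So $k$ is nonincreasing in $|r|$, and reweighting by $k$ cannot increase the second moment. This proves (14).

By (13), (14) and Cauchy–Schwarz, $\|\psi^{(\tau)}-\mathcal I^{-1}s\|_2^2\le\mathbb E_\tau|v|^2/2$. It remains to show that $v$ is small.

Given $\delta>0$, choose a vector $f$ of $p$ functions in the span of $\mathfrak F$ with $\|f-\int f\,d\mu^*-s\|_2\le\delta$. Under $\mathbb E_\tau$ we have $\|W^\perp+Vv\|\le\tau$. Therefore
$$\Big|W^\perp(f)+\Big(\int fs^\top d\mu^*\Big)v\Big|\le A_\delta\tau,$$
where $A_\delta$ depends only on the coefficients of $f$. Since $W^\perp$ vanishes on $s$ and on constants, (14) gives $\mathbb E_\tau|W^\perp(f)|^2\le2\delta^2$. Also $\int fs^\top d\mu^*=\mathcal I+O(\delta)$. For small $\delta$ it follows that $\mathbb E_\tau|v|^2\le C'(\delta^2+A_\delta^2\tau^2)$, with $C'$ independent of $\tau$ and $\delta$. Let $\tau\to0$ and then $\delta\to0$. ∎

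**Proof of Corollary 1.** Given the data, the number of accepted draws is binomial with parameters $\lfloor N/m\rfloor$ and $\varepsilon^pZ_0$. The accepted draws are i.i.d. from $\pi_n^{(\varepsilon)}$. With probability tending to one $Z_0\ge c$, so by (2) and (7) their variance is $O_P(\varepsilon^2)$. Hence, if $\varepsilon\asymp m^{-1/2}$ and $N/m^{1+p/2}\to\infty$,
$$|\hat\theta_{n,N}-\bar\theta_n|^2=O_P(m^{p/2}/N).$$
Combining this with Theorem 2 proves (i).

For (ii), let $\omega_n=\min\{N/n^{1+p/4},\log n\}$ and $m=\lceil\sqrt n\,\omega_n^{1/(p+2)}\rceil$. Then $\sqrt n\ll m\ll n$ and $m^{p/2}/N=o(1/n)$. For each fixed $\tau=1/k$, the expansion of Theorem 3 therefore holds for $\hat\theta_{n,N}$. Its leading term differs from $n^{-1/2}\sum_i\mathcal I^{-1}s(y_i)$ by $\|\psi^{(\tau)}-\mathcal I^{-1}s\|_2$ in root mean square. A diagonal sequence $\tau_n\to0$ gives the claim. ∎

**Proof of Theorem 4.** Let $k=\lceil N^{1/(p+4)}\rceil$ and $r=1/(2k)$, and partition $[1/4,3/4]^p$ into $k^p$ cubes of side $r$. One of them, with centre $\theta_0$, contains at most $Nk^{-p}$ design points in expectation.

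Fix a smooth function $0\le\chi\le1$, supported in $(-1/2,1/2)^p$, with $\chi(0)=1$. With $e_1$ the first coordinate vector, define
$$g_0(\theta)=\theta,\qquad g_1(\theta)=\theta+ar^2\chi\big((\theta-\theta_0)/r\big)e_1.$$
For a small $a\in(0,1]$ depending only on $p$, both maps define models in $\mathcal G$.

The observed data have the same law under $(g_1,\ \theta^*=\theta_0)$ and under $(g_0,\ \theta^*=\theta_0+ar^2e_1)$. The Kullback–Leibler divergence between the two laws of the simulations is at most $Nk^{-p}a^2r^4/2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The two values of $\theta^*$ are $ar^2$ apart, so in one of the two cases $|\tilde\theta-\theta^*|\ge ar^2/2$ with probability at least $7/16$. Finally, $r^2\ge N^{-2/(p+4)}/16$. ∎
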